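\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}
\newtheorem{exmpl}{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\par\nobreak\smallskip}

\title{The decay exponents of the Second Variation and their gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compact part of the second variation of an optimal control problem is determined by a curve $Z_t$ of $2n\times k$ matrices. Baranzini showed that for piecewise analytic $Z$ its eigenvalues decay either like an integer power or faster than any power. For all $n$, $k$ and $r\ge0$ we find the exact set of decay exponents that occur for $Z$ of class $C^r$, with and without the assumption of finite Morse index. For $\alpha$-H\"older data, $0<\alpha<1$, with $k\ge2$ and arbitrary index, the set is $\{1\}\cup[1+\alpha,1+1/\alpha]\cup[1+2\alpha,\infty]$, so a second gap opens when $\alpha>1/\sqrt2$. For $r\ge n$ no exponent lies strictly between $2n$ and $2r+1$.

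\medskip\noindent\textbf{Keywords:} second variation, singular extremal, capacity, Volterra operator
\end{abstract}

\section*{Introduction}

This paper is about the following operators on $L^2([0,1],\R^k)$:
\begin{equation}\label{eq:K}
K(v)(t)=\int_0^t Z_t^*JZ_\tau v(\tau)\,d\tau,\qquad
Z_t=\begin{pmatrix}Y_t\\X_t\end{pmatrix},\quad
J=\begin{pmatrix}0&-Id_n\\Id_n&0\end{pmatrix}.
\end{equation}
Here $X_t$ and $Y_t$ are $n\times k$ matrices. The bilinear form of $K$ is symmetric on $\cV=\{v:\int_0^1X_tv(t)\,dt=0\}$, and we call $Q$ the quadratic form $\langle v,Kv\rangle$ on $\cV$. Forms of this type are the compact part of the second variation of an optimal control problem. At a totally singular extremal they are the whole second variation.

Extending a theorem of Agrachev \cite{Ag}, Baranzini \cite[Theorem 1]{Ba} described the spectrum of $Q$ for piecewise analytic $Z$. He used a sequence of matrices $A_1(t),A_2(t),\dots$, which starts with those of the Goh and generalized Legendre conditions. There are two cases:
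\begin{itemize}
\item if $A_j$ is the first one that is not identically zero, the $N$-th eigenvalue has size $N^{-j}$, with an explicit constant called the \emph{$j$-capacity};
\item if all of them vanish, the eigenvalues decay faster than any power, and $Q$ is said to have \emph{$\infty$-capacity}.
\end{itemize}
In particular the decay exponent is an integer or is infinite.

We determine how much of this alternative survives without analyticity. The main result, Theorem \ref{thm:main}, lists the exponents that occur for $Z\in C^r$. The list consists of finitely many integers, at most one compact interval, and a half-line. For every value on the list we construct an example, and we exclude all other values. As $r$ increases to an integer not greater than $n$, the interval detaches from the half-line and shrinks to an even integer. For $r\ge n$ there is no interval.

Some of the ingredients are known. The $1$-capacity exists without any smoothness, by Krein's theorem on Volterra operators \cite{GK}. For $n=1$ the eigenvalue problem is a two-dimensional canonical system, and the decay exponent is the reciprocal of its order. Romanov \cite{Ro} bounded the order of systems with H\"older coefficients. Pruckner and Woracek \cite{PW} obtained the sharp bound $1/(1+\alpha)$ for rank one Hamiltonians with $\alpha$-H\"older angle, which corresponds to the left end of the first interval. Non-integer exponents are classical for strings with self-similar weights \cite{MR,SV}, including higher order \cite{Na} and indefinite ones \cite{VS}, and \cite{KN} bounds the exponent of a string by dimensions of its mass. Our examples are of these known kinds, placed in the right smoothness class. To our knowledge, the gaps and the resulting complete list are new.

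The results are stated in Section \ref{sec:overview}. In Section \ref{sec:weyl} we extend the formula for the $j$-capacity to finitely smooth data and bound $j$ by the dimension. Section \ref{sec:main} proves the classification. Its main step is Proposition \ref{prop:double}, which shows that for $r\ge n$ the vanishing of the matrices $A_j$ forces the kernel of $K$ to vanish to order $2r$ on the diagonal. Section \ref{sec:infty} deals with the $\infty$-capacity. In Section \ref{sec:control} we find all the exponents of smooth control-affine problems at bounded measurable controls.

\section{Overview of the results}\label{sec:overview}

Throughout the paper $Z$ is continuous, unless it is said to be piecewise analytic. Let $\lambda_1\ge\lambda_2\ge\dots$ and $\lambda_{-1}\le\lambda_{-2}\le\dots$ be the positive and the negative eigenvalues of $Q$. Let $s_1(Q)\ge s_2(Q)\ge\dots$ be the moduli of all of them. Finite sequences are completed with zeros. For a compact operator $T$ we write $s_N(T)$ for its singular values.

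\begin{definition}
The \emph{decay exponent} of $Q$ is
\[
p(Q)=\sup\{p\ge0:\ s_N(Q)=O(N^{-p})\}\in[0,\infty].
\]
The exponent $p(T)$ of a compact operator is defined in the same way.
\end{definition}

When the derivatives exist, we put
\[
A_{2a+1}(t)=(Z_t^{(a)})^*JZ_t^{(a)},\qquad A_{2a}(t)=(Z_t^{(a-1)})^*JZ_t^{(a)}.
\]
These are the coefficients of the forms $Q_j$ in \cite[Lemma 1]{Ba}. The matrix $A_j$ is skew-symmetric for odd $j$. For even $j$ it is symmetric if $A_{j-1}\equiv0$. Let $\mu_t^+$ and $\mu_t^-$ be the sums of $|\rho|^{1/j}$ over the positive and over the negative eigenvalues $\rho$ of $A_j(t)$ (for even $j$) or of $iA_j(t)$ (for odd $j$).

Our first statement says that Baranzini's formula for the leading term holds as soon as $Z$ is smooth enough to write it down. Remainders are not considered in this paper.

\begin{thm}\label{thm:weyl}
Let $j\ge1$, $Z\in C^{\lfloor j/2\rfloor}$ and $A_1\equiv\dots\equiv A_{j-1}\equiv0$. Then
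\begin{equation}\label{eq:weyl}
\lim_{N\to\infty}(\pi N)^j|\lambda_{\pm N}|=\Big(\int_0^1\mu_t^\pm\,dt\Big)^j,
\end{equation}
and for every $t$
\begin{equation}\label{eq:rank}
j\cdot\rank A_j(t)\le2n.
\end{equation}
\end{thm}

For $r\ge0$ write $r=m+\alpha$, with $m$ an integer and $0\le\alpha<1$. The class $C^r$ consists of the functions of class $C^m$ whose $m$-th derivative is $\alpha$-H\"older. When $\alpha>0$ we set
\[
\bar p=1+\frac{2m+1}{\alpha}.
\]
We also need two finite sets:
\[
\mathcal N^+=\{2,4,\dots,2n\},\qquad
\mathcal N=\begin{cases}\mathcal N^+\cup\{1,2,\dots,n\}&\text{if }k\ge2,\\ \mathcal N^+&\text{if }k=1.\end{cases}
\]

\begin{thm}\label{thm:main}
Fix $n,k\ge1$ and $r=m+\alpha\ge0$. Let $\mathcal P$ be the set of the values of $p(Q)$ for $Z$ a $2n\times k$ matrix of class $C^r$. Let $\mathcal P^+$ be the set of the values taken when $Q$ also has finite negative index.
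\begin{itemize}
\item If $r<n$ and $\alpha>0$, then
\begin{align*}
\mathcal P&=\mathcal N\cup[2m+1+\alpha,\ \bar p]\cup[2r+1,\infty],\\
\mathcal P^+&=\mathcal N^+\cup[2m+2,\ \bar p]\cup[2r+2,\infty].
\end{align*}
\item If $r\ge n$ or $\alpha=0$, then
\[
\mathcal P=\mathcal N\cup[2r+1,\infty],\qquad \mathcal P^+=\mathcal N^+\cup[2r+2,\infty].
\]
\end{itemize}
Every element of $\mathcal P^+$ is attained with $Q\ge0$.
\end{thm}

\begin{rmrk}
The interval is separated from the half-line in $\mathcal P$ exactly when $2r\alpha>2m+1$, and in $\mathcal P^+$ exactly when $(2r+1)\alpha>2m+1$. For $m=0$ these conditions read $\alpha>1/\sqrt2$ and $\alpha>1/2$. For instance, let $k\ge2$. For $r=0.8$ and any $n$ we get $\mathcal P=\{1\}\cup[1.8,\,2.25]\cup[2.6,\infty]$. For $r=10$ and $n=2$ we get $\mathcal P=\{1,2,4\}\cup[21,\infty]$.
\end{rmrk}

The next theorem shows how fast the decay must be in the case of $\infty$-capacity. Recall that $Z$ is Gevrey of order $\gamma$ if $|Z^{(a)}|\le C^{a+1}(a!)^\gamma$ for all $a$.

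\begin{thm}\label{thm:infty}
Let $Z\in C^\infty$ and $A_1\equiv\dots\equiv A_{2n}\equiv0$. Then all the $A_j$ vanish and $p(Q)=\infty$. For such $Z$ the following holds.
\begin{enumerate}
\item If $Z$ is analytic, then $K=0$.
\item If $Z$ is Gevrey of order $\gamma>1$, then $s_N(Q)\le C\exp(-cN^{1/(\gamma-1)})$. For every $\kappa>1/(\gamma-1)$ there is an example of order $\gamma$ with $s_N(Q)\ge c\exp(-N^\kappa)$.
\item For every positive sequence $\varepsilon_N$ that decays faster than any power, there is a smooth example with $s_N(Q)\ge\varepsilon_N$ for all $N$.
\end{enumerate}
The examples have $n=k=1$ and $Q\ge0$.
\end{thm}

\section{Proof of Theorem \ref{thm:weyl}}\label{sec:weyl}

We start with two lemmas that are used throughout. The symbol $|\cdot|$ denotes the Euclidean norm or the operator norm of a matrix, and $\sigma(x,x')=\langle Jx,x'\rangle$.

By Ky Fan's inequality $s_{N+M-1}(T+T')\le s_N(T)+s_M(T')$, we have
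\begin{equation}\label{eq:fan}
p(T+T')\ge\min\{p(T),p(T')\},\quad\text{with equality if }p(T)\ne p(T').
\end{equation}
Perturbations of finite rank do not change the exponent. In particular $p(Q)=p(K)$.

Call a kernel \emph{separable} if $G(t,\tau)=B_t^*C_\tau$, where $B$ and $C$ are bounded $d_0\times k$ matrices. We write
\[
K_Gv(t)=\int_0^tG(t,\tau)v(\tau)\,d\tau,\qquad Vv(t)=\int_0^tv(\tau)\,d\tau.
\]
The first lemma is a form of the partition method of Birman and Solomyak \cite{BS}, which is also used in \cite{Ag,Ba}.

\begin{lemma}\label{lem:cut}
Let $G$ be separable and $T=V^aK_GV^b$. There is an integer $d$, depending only on $d_0,k,a,b$, such that for every partition into $M$ intervals $I$
\begin{equation}\label{eq:cut}
s_{dM+1}(T)\le\max_I\Big(|I|^{a+b+1}\sup|G(t,\tau)|\Big).
\end{equation}
The supremum is over $\tau\le t$ in the interior of $I$. In particular, for $\beta\ge0$:
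\begin{enumerate}
\item if $|G(t,\tau)|\le C|t-\tau|^\beta$, then $p(T)\ge a+b+\beta+1$;
\item if $|G(t,\tau)|\le C|t-\tau|^\beta|\theta(t)-\theta(\tau)|$ inside each interval of a fixed finite partition, with $\theta$ bounded and monotone there, then $p(T)\ge a+b+\beta+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel of $VK_G$ is $(\int_\tau^tB_u^*\,du)C_\tau$, which is separable, and the same holds for $K_GV$. So $T=K_F$, where $F=\tilde B_t^*\tilde C_\tau$ has some size $d$. Inside $I$ we have $|F|\le|I|^{a+b}\sup|G|$.

The conditions $\int_I\tilde C_\tau v(\tau)\,d\tau=0$ for all $I$ define a subspace of codimension at most $dM$. On it $T$ acts on each interval separately, with norm at most $|I|\sup|F|$. This gives \eqref{eq:cut}.

For (1) take equal intervals. For (2) take $O(M)$ intervals of length at most $1/M$, in whose interiors $\theta$ varies by at most $1/M$.
\end{proof}

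Set $F_{a,b}(t,\tau)=(Z_t^{(a)})^*JZ_\tau^{(b)}$. The next lemma is the integration by parts of \cite[Lemma 1]{Ba}, written for operators.

\begin{lemma}\label{lem:parts}
Let $Z\in C^m$, $0\le l\le2m+1$ and $A_1\equiv\dots\equiv A_l\equiv0$. Let $a,b\le m$. Then $F_{a,b}(t,t)\equiv0$ if $a+b<l$, and
\[
K=(-1)^bV^aK_{F_{a,b}}V^b\qquad\text{if }a+b\le l.
\]
\end{lemma}

\begin{proof}
If $F_{a,b}$ vanishes on the diagonal and $a,b<m$, then so does $F_{a+1,b}+F_{a,b+1}$. By induction on $a+b<l$, the matrix $F_{a,b}(t,t)$ therefore equals $\pm A_{a+b+1}(t)=0$. For a kernel $F$ that vanishes on the diagonal we have $K_F=VK_{\partial_tF}$ and $K_F=-K_{\partial_\tau F}V$. We apply these identities $a+b$ times in all.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weyl}]
In this proof $m=\lfloor j/2\rfloor$.

\step{Fact 1: formula \eqref{eq:weyl} holds}
By Lemma \ref{lem:parts}, $K=(-1)^mV^{j-1-m}K_GV^m$, where $G$ is separable and continuous and $G(t,t)=A_j(t)$. Divide $[0,1]$ into $M$ equal intervals $I$, with left ends $t_I$, and put
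\[
T_M=\bigoplus_I(-1)^mA_j(t_I)V_I^j,
\]
where $V_I$ is integration from $t_I$ on $L^2(I)$. Up to finite rank, $K-T_M$ is the direct sum of the operators $(-1)^mV_I^{j-1-m}K_{G-A_j(t_I)}V_I^m$. We apply \eqref{eq:cut} in each $I$, with equal subintervals, and obtain
\[
\limsup_{N\to\infty}N^js_N(K-T_M)\le d^j\max_I\sup_{I\times I}|G-A_j(t_I)|.
\]
The right hand side tends to $0$ as $M\to\infty$.

The operator $V_I$ differs by finite rank from the one that multiplies $e^{2\pi i\nu Mt}$ by $(2\pi i\nu M)^{-1}$ for integer $\nu\ne0$ and kills the constants. So $T_M$ differs by finite rank from a self-adjoint operator $T_M'$ whose nonzero eigenvalues are those of the matrices $(-1)^m(2\pi i\nu M)^{-j}A_j(t_I)$.

Let $n_\pm(\varepsilon,T)$ be the number of eigenvalues of $\pm T$ greater than $\varepsilon$. Counting gives
\[
\lim_{\varepsilon\to0}\varepsilon^{1/j}n_\pm(\varepsilon,T_M')=\frac1{\pi M}\sum_I\mu^\pm_{t_I}.
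\]
We compare $Q$ and $T'_M$ in both directions by Weyl's inequality
\[
n_\pm(\varepsilon+\varepsilon',T+R)\le n_\pm(\varepsilon,T)+n_\pm(\varepsilon',R),\qquad\varepsilon'=\delta\varepsilon.
\]
Let $\varepsilon\to0$, then $M\to\infty$, then $\delta\to0$. Since $\mu^\pm$ is continuous, $\varepsilon^{1/j}n_\pm(\varepsilon,Q)\to\frac1\pi\int_0^1\mu_t^\pm dt$. This is equivalent to \eqref{eq:weyl}.

\step{Fact 2: inequality \eqref{eq:rank} holds}
For one control and analytic data a dimension count of this kind is familiar, see \cite{AB1}. Let $E_t^a$ be the span of the columns of $Z_t,\dots,Z_t^{(a)}$, with $E^{-1}_t=0$. Let $\rho$ be the maximal rank of $A_j$. Ranks are lower semicontinuous, so there is an open interval on which $\rank A_j=\rho$ and $E^0,\dots,E^m$ have constant dimensions. There we put
\[
N^a_t=\{c\in\R^k:Z_t^{(a)}c\in E_t^{a-1}\},\qquad d_a=\operatorname{codim}N^a=\dim E^a-\dim E^{a-1}.
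\]
For $a<m$ the kernel of $(Z,\dots,Z^{(a)})$ is a $C^1$ vector bundle. Differentiating a relation $\sum_{b\le a}Z_t^{(b)}c_b(t)=0$ shows that $N^a\subseteq N^{a+1}$. Hence $d_0\ge\dots\ge d_m$.

Let $j=2m+1$. By Lemma \ref{lem:parts}, $E^{m-1}$ and $E^m$ are $\sigma$-orthogonal. Thus $N^m\subseteq\ker A_j$, so $d_m\ge\rho$ and
\[
(2m+1)\rho\le\dim E^{m-1}+\dim E^m\le2n.
\]

Let $j=2m$. Now $E^{m-1}$ is isotropic and $E^{m-2}$ is $\sigma$-orthogonal to $E^m$. Thus $N^{m-1}\subseteq\ker A_j^*$, so $d_{m-1}\ge\rho$ and $m\rho\le\dim E^{m-1}\le n$.
\end{proof}

\begin{exmpl}\label{ex:poly}
Inequality \eqref{eq:rank} is sharp. Let $A\ne0$ be a constant matrix, symmetric if $j$ is even and skew-symmetric if $j$ is odd. The kernel $A(t-\tau)^{j-1}/(j-1)!$ on $[0,1]^2$ defines a skew-symmetric operator of rank $j\rank A$, whose image consists of polynomials. In a Darboux basis this kernel is $Z_t^*JZ_\tau$, where $Z$ is polynomial and has $j\rank A$ rows. Then $K=AV^j$ and $p(K)=j$.
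\end{exmpl}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

Let $Z\in C^r$, $r=m+\alpha$. We call $Z$ \emph{flat} if $A_1\equiv\dots\equiv A_{2m+1}\equiv0$. This is the case in which Theorem \ref{thm:weyl} does not determine the exponent. Put $U_t=Z_t^{(m)}$, and let $E_t$ be the span of the columns of $Z_t,\dots,Z_t^{(m)}$. If $Z$ is flat, Lemma \ref{lem:parts} says that each $E_t$ is isotropic and that
\begin{equation}\label{eq:flat}
K=(-1)^mV^mK_FV^m,\qquad F(t,\tau)=U_t^*JU_\tau=U_t^*J(U_\tau-U_t)=O(|t-\tau|^\alpha).
\end{equation}

We first prove the restrictions on the exponent, in Propositions \ref{prop:double}--\ref{prop:index}, and then give the examples. The first proposition says that the exponent $\alpha$ in \eqref{eq:flat} doubles when $m\ge n$.

\begin{prop}\label{prop:double}
Let $m\ge n$ and $\alpha>0$. Let $Z\in C^r$ be flat on a compact interval $I$, and let $L$ be the H\"older constant of $U$. Suppose that $|\sigma(x,x')|\le\theta|x||x'|$ for all $x\in E_t$, $x'\in E_\tau$ and $t,\tau\in I$. Then
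\[
|U_t^*JU_\tau|\le C\theta L^2|t-\tau|^{2\alpha},\qquad t,\tau\in I,
\]
where $C$ depends only on $n,k,r$. One can always take $\theta=1$.
\end{prop}

\begin{proof}
The case $L=0$ is trivial, so we normalize $L=1$. On the sum of all the spaces $E_t$ consider the norm
\[
\nu(x)=\inf\Big\{\sum|x_i|:\ x=\sum x_i,\ x_i\in E_{t_i},\ t_i\in I\Big\}.
\]
We have $\nu(x)\ge|x|$, with equality on each $E_t$. For matrices with columns in this sum, $\nu$ denotes the operator norm from the Euclidean norm to $\nu$. The assumption gives
\begin{equation}\label{eq:nu}
|P^*JP'|\le\theta\,\nu(P)\nu(P').
\end{equation}

Fix $\delta\in(0,1)$ and put $B=2nm+1$. Constants $C_\delta,c_\delta>0$ depend only on $\delta,n,k,m$.

\step{Fact 1: every subinterval of length $h$ can be cut into at most $B$ intervals, each of which either has length at most $\delta h$ or satisfies}
\begin{equation}\label{eq:good}
\nu(U_t-U_\tau)\le C_\delta h^\alpha,\qquad|U_t^*JU_\tau|\le C_\delta\theta h^{2\alpha}\qquad\text{for all $t,\tau$ in it.}
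\end{equation}

Replacing $Z$ by $h^{-r}Z_{t_0+ht}$, we may assume that the subinterval is $[0,1]$. Let $P$ be the Taylor polynomial of degree $m$ of $Z$ at $0$. The derivatives of $Z-P$ up to order $m$ are bounded by $1$.

The matrix of the coefficients of $P$ has image $E_0$, so its rank is at most $n$. Its singular value decomposition gives
\[
P_t=\sum_iM_ie_iq_i(t),\qquad M_1\ge M_2\ge\dots>0,
\]
with at most $n$ terms. The vectors $e_i\in\R^{2n}$ are orthonormal. The $q_i$ are rows of polynomials of degree at most $m$, with orthonormal vectors of coefficients.

Let $\varepsilon\in(0,1)$ be a number to be chosen in terms of $\delta,n,k,m$. Let $d\le n$ be the number of the $M_i$ greater than $1/\varepsilon$. Denote by $q$ and $x$ the $d\times k$ matrices with rows $q_i$ and $M_i^{-1}e_i^*Z$, $i\le d$. Put $\Theta=(M_1e_1,\dots,M_de_d)$. Then
\[
Z=\Theta x+z,\qquad\|x-q\|_{C^m}\le\varepsilon,\qquad\|z\|_{C^m}\le C/\varepsilon.
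\]
If $d=0$, then $\nu(U_t)=|U_t|\le C/\varepsilon$, and \eqref{eq:good} holds on all of $[0,1]$. Assume that $d\ge1$.

At generic $t$ the ranks of the matrices $(q,\dots,q^{(a)})$ increase strictly with $a$ until they stabilize. The stable span of the columns is locally independent of $t$. It equals $\R^d$, because the rows of $q$ are linearly independent. Hence some $d\times d$ minor $\Delta$ of $(q,\dots,q^{(d-1)})$ is a nonzero polynomial, of degree at most $nm$. The set of orthonormal systems $q$ is compact, so we can choose the minor with a coefficient of modulus at least $c(n,k,m)>0$.

Remove the intervals of length $\delta$ centred at the real parts of the roots of $\Delta$. At the remaining points of $[0,1]$, each root $\zeta$ satisfies $|t-\zeta|\ge\delta(1+|\zeta|)/6$. Thus $|\Delta|\ge c_\delta$ there. Choose $\varepsilon$ so small that the same minor of $(x,\dots,x^{(d-1)})$ has modulus at least $c_\delta/2$ at these points. It remains to prove \eqref{eq:good} on each of the at most $nm+1$ remaining intervals.

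Write
\[
\mathcal Z_t=(Z_t,\dots,Z_t^{(m)})=\Theta W_t+g_t,
\]
where $W$ and $g$ are formed in the same way from $x$ and $z$. Let $D$ be the constant matrix that selects the columns of our minor, and put $\Xi_t=\mathcal Z_tD$. These columns contain derivatives of order at most $d-1\le m-1$; this is where we use $m\ge n$. So $\Xi$ is of class $C^1$, and $\dot\Xi_t=\mathcal Z_tD'$ for another selection matrix $D'$.

Put $c_t=(W_tD)^{-1}W_t$. The large matrix $\Theta$ cancels in
\[
R_t:=\mathcal Z_t-\Xi_tc_t=g_t-g_tDc_t.
\]
Therefore $|c_t|,|R_t|\le C_\delta$. Let $\Psi$ solve $\dot\Psi=-c_tD'\Psi$, with $\Psi=Id$ at the left end of the interval, and put $\Gamma=\Xi\Psi$. Then
\begin{equation}\label{eq:gamma}
\mathcal Z_t=\Gamma_t\Psi_t^{-1}c_t+R_t,\qquad\dot\Gamma_t=R_tD'\Psi_t,\qquad|\Psi^{\pm1}_t|\le C_\delta.
\end{equation}
The columns of $\Gamma_t$, $\dot\Gamma_t$ and $R_t$ lie in $E_t$. It follows that $\nu(R_t)$, $\nu(\dot\Gamma_t)$ and $\nu(\Gamma_t-\Gamma_\tau)$ are at most $C_\delta$.

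Replace $\Gamma_t$ by $\Gamma_\tau$ in \eqref{eq:gamma}. This shows that $U_t-U_\tau=P'+P''$, where the columns of $P'$ lie in $E_\tau$ and $\nu(P'')\le C_\delta$. Since $|U_t-U_\tau|\le1$, we get $\nu(P')=|P'|\le1+C_\delta$. This proves the first bound in \eqref{eq:good}.

For the second one, isotropy gives
\[
\Gamma_t^*JR_\tau=(\Gamma_t-\Gamma_\tau)^*JR_\tau,\qquad
\Gamma_t^*J\Gamma_\tau=\int_t^\tau(\Gamma_t-\Gamma_u)^*J\dot\Gamma_u\,du.
\]
By \eqref{eq:nu}, these matrices and $R_t^*JR_\tau$ are bounded by $C_\delta\theta$. By \eqref{eq:gamma}, so is $\mathcal Z_t^*J\mathcal Z_\tau$. Fact 1 is proved.

\step{Fact 2: the short intervals can be absorbed}
Let $\varphi(h)$ and $\psi(h)$ be the suprema of $\nu(U_t-U_\tau)$ and of $|U_t^*JU_\tau|$ over $|t-\tau|\le h$. Both are $O(h^\alpha)$, with constants that may depend on $Z$. For $\varphi$ this follows from the equivalence of norms, and for $\psi$ from \eqref{eq:flat}. Choose $\delta$ with $B\delta^\alpha\le1/2$. Then $B^i\varphi(\delta^ih)$ and $B^i\psi(\delta^ih)$ tend to $0$ as $i\to\infty$.

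Fact 1 gives $\varphi(h)\le BC_\delta h^\alpha+B\varphi(\delta h)$. By iteration, $\varphi(h)\le2BC_\delta h^\alpha$.

Since $U_u^*JU_u=0$, we have
\[
U_t^*JU_\tau=U_t^*JU_u+U_u^*JU_\tau+(U_t-U_u)^*J(U_\tau-U_u).
\]
Apply this identity at the cutting points of Fact 1 and use \eqref{eq:nu}. We obtain
\[
\psi(h)\le BC_\delta\theta h^{2\alpha}+B\theta\varphi(h)^2+B\psi(\delta h)\le C\theta h^{2\alpha}+B\psi(\delta h).
\]
By iteration, $\psi(h)\le2C\theta h^{2\alpha}$.
\end{proof}

When $m<n$, the matrix $A_{2m+2}$ can survive as the derivative of a H\"older function. The model for this is the operator
\[
T_\Omega=(-1)^{m+1}V^mK_GV^m,\qquad G(t,\tau)=\Omega_t-\Omega_\tau,
\]
where $\Omega$ is a continuous symmetric matrix. For a scalar function $y$ and $\phi,\psi\in C_c^\infty(0,1)$, integration by parts gives
\begin{equation}\label{eq:Ty}
\langle\phi^{(m+1)},T_y\psi^{(m+1)}\rangle=-\int_0^1y\,(\phi\psi)'\,dt=\int_0^1\phi\psi\,dy.
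\end{equation}
A H\"older function needs time to change, so its regularity yields a \emph{lower} bound for the spectrum.

\begin{lemma}\label{lem:test}
Let $y$ be $\beta$-H\"older with constant $L$, $0<\beta\le1$. Suppose that its increments on $N$ non-overlapping intervals have modulus at least $\omega>0$. Then there are nonzero smooth functions $\phi_1,\dots,\phi_N$, supported in the interiors of these intervals, such that
\[
\Big|\int\phi_i^2\,dy\Big|\ge c\,\omega^{1+(2m+1)/\beta}\|\phi_i^{(m+1)}\|^2,\qquad c=c(m,\beta,L)>0.
\]
Consequently $s_N(T_y)\ge c\,\omega^{1+(2m+1)/\beta}$. If $y$ is not constant, this applies for every $N$ with $\omega=c'/N$, where $c'>0$ is independent of $N$.
\end{lemma}

\begin{proof}
Put $w=(\omega/4L)^{1/\beta}$. Each of the intervals has length at least $4w$. Let $\phi_i$ rise monotonically from $0$ to $1$ on the initial segment of length $w$ of the $i$-th interval. Let it fall back to $0$ on the final segment of length $w$, and equal $1$ in between. We use a fixed rescaled profile, so that $\|\phi_i^{(m+1)}\|^2=Cw^{-2m-1}$.

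The number $-\int y(\phi_i^2)'dt$ is the difference of two weighted averages of $y$, over the final and the initial segment. Each average is within $\omega/4$ of the value of $y$ at the corresponding endpoint. So the difference has modulus at least $\omega/2$, which gives the first inequality.

The functions $\phi_i^{(m+1)}$ are orthogonal, and by \eqref{eq:Ty} the compression of $T_y$ to their span is diagonal. This gives the bound for $s_N$. The last claim follows from the intermediate value theorem.
\end{proof}

\begin{prop}\label{prop:band}
Let $Z\in C^r$ be flat. Then $p(K)\ge2m+1+\alpha$. If $r\ge n$, then $p(K)\ge2r+1$. If $\alpha>0$, then either $p(K)\le\bar p$ or $p(K)\ge2r+1$.
\end{prop}

\begin{proof}
The first two claims follow from Lemma \ref{lem:cut}(1), together with \eqref{eq:flat} and Proposition \ref{prop:double}. For the last one we may assume that $\bar p<2r+1$, which forces $\alpha>1/2$.

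We use Young's theorem \cite{Yo}. If $f$ and $g$ are $\alpha$-H\"older with $\alpha>1/2$, the Stieltjes integral $\int f\,dg$ exists, can be integrated by parts, and satisfies
\[
\int_\tau^tf\,dg=f(t)\big(g(t)-g(\tau)\big)+O(|t-\tau|^{2\alpha}).
\]
Hence $\Omega_t=\int_0^tU^*J\,dU$ is $\alpha$-H\"older. It is symmetric, because $\Omega_t-\Omega_t^*=[U^*JU]_0^t=0$. Moreover
\[
F(t,\tau)=-(\Omega_t-\Omega_\tau)+O(|t-\tau|^{2\alpha}).
\]
The error is a separable kernel, so $p(K-T_\Omega)\ge2r+1$ by Lemma \ref{lem:cut}(1).

If $\Omega\equiv0$ we are done. Otherwise $y=e^*\Omega e$ is not constant for some unit vector $e$. Since $T_y$ is a compression of $T_\Omega$, Lemma \ref{lem:test} gives $p(T_\Omega)\le\bar p<2r+1$. By \eqref{eq:fan}, $p(K)=p(T_\Omega)\le\bar p$.
\end{proof}

We turn to forms of finite index. Suppose that $Y_t=S_tX_t$ on an interval, with $S_t$ symmetric. Then
\begin{equation}\label{eq:graph}
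Z_t^*JZ_\tau=-X_t^*(S_t-S_\tau)X_\tau.
\end{equation}
Suppose also that $S$ is bounded and nondecreasing, and that $v$ is supported in the interval with $\int Xv\,dt=0$. Then Fubini's theorem gives
\begin{equation}\label{eq:string}
\langle v,Kv\rangle=\int\langle\zeta_u,dS_u\,\zeta_u\rangle\ge0,\qquad\zeta_u=\int_0^uX_\tau v(\tau)\,d\tau.
\end{equation}
The next lemma is a local converse. It is close to the criterion of Jacobson and Speyer \cite{JS}, whose limiting argument we use, and to the construction of Jacobi curves in \cite{AB2}.

\begin{lemma}\label{lem:mono}
Let $Z\in C^r$ be flat and let $Q$ have finite negative index. Then finitely many points cut $[0,1]$ into open intervals with the following property. On each of them, after a constant orthogonal symplectic change of coordinates,
\[
Y_t^{(a)}=S_tX_t^{(a)},\qquad0\le a\le m,
\]
where $S$ is symmetric, bounded, nondecreasing and right-continuous.
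\end{lemma}

\begin{proof}
Let $\Pi=\R^n\times\{0\}$. For $\Lambda\ge0$, let $L_t^\Lambda$ be the image of $\Pi$ under the flow of the Hamiltonian system
\[
\dot\eta=-\Lambda Z_tZ_t^*J\eta.
\]
Suppose that $\Lambda>0$ and that a solution has $\eta_0,\eta_1\in\Pi$. Put $v=-\Lambda Z^*J\eta$. Then $v\in\cV$, and $v+\Lambda Kv=-\Lambda Z^*J\eta_0$ is orthogonal to $\cV$. So $v=0$, unless $-1/\Lambda$ is an eigenvalue of $Q$. Let $\iota$ be the index of $Q$. For all but at most $\iota$ values of $\Lambda>0$, the space $L_1^\Lambda\cap\Pi$ is therefore the fixed space $\{\eta\in\Pi:Z_t^*J\eta\equiv0\}$.

To a Lagrangian subspace $L$ spanned by the columns of $\binom fg$ we associate the unitary matrix $(f+ig)(f-ig)^{-1}$. Its eigenvalue $1$ has multiplicity $\dim(L\cap\Pi)$. Let $\vartheta(t,\Lambda)$ be the continuous argument of its determinant for $L=L_t^\Lambda$, equal to $0$ when $t=0$ or $\Lambda=0$.

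While the multiplicity of $1$ is constant, the sum of the arguments of the eigenvalues, taken in $[0,2\pi)$, is continuous. Following $\vartheta(1,\cdot)$ through at most $\iota+1$ intervals, we find $|\vartheta(1,\Lambda)|\le2\pi n(\iota+1)$.

The velocity of $t\mapsto L_t^\Lambda$ in the Lagrange Grassmannian is the quadratic form $\sigma(\eta,\dot\eta)=-\Lambda|Z_t^*J\eta|^2$ on $L_t^\Lambda$. The derivative $\partial_t\vartheta$ is twice its trace. The form is semidefinite, so the length of the curve is bounded independently of $\Lambda$.

The Grassmannian is covered by finitely many charts, each of which consists of the graphs $\{(Sx,x):x\in\R^n\}$ with $|S|<1$ in some orthogonal symplectic coordinates. So we can cut each curve into a fixed number of arcs, each contained in one chart. Along a sequence $\Lambda\to\infty$ the charts are the same and the cutting times converge. In a chart the system becomes
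\[
\dot S^\Lambda=\Lambda(S^\Lambda X-Y)(S^\Lambda X-Y)^*.
\]
Thus $S^\Lambda$ is nondecreasing and $\int|S^\Lambda X-Y|^2dt\le2n/\Lambda$. By Helly's theorem, a subsequence converges pointwise on each limiting open interval to a nondecreasing $S$. We have $Y=SX$ almost everywhere. For the right-continuous version of $S$ this holds everywhere.

Finally, suppose that $Y^{(a)}=SX^{(a)}$ for some $a<m$. As measures,
\[
dS\,X^{(a)}=(Y^{(a+1)}-SX^{(a+1)})\,dt.
\]
Multiplying on the left by $(X^{(a)})^*$, we get $(X^{(a)})^*dS\,X^{(a)}=A_{2a+2}\,dt=0$. Since $dS\ge0$, this implies $dS\,X^{(a)}=0$. Hence $Y^{(a+1)}=SX^{(a+1)}$.
\end{proof}

\begin{prop}\label{prop:index}
Let $Z\in C^r$ be flat and let $Q$ have finite negative index. Then $p(K)\ge2m+2$. If $r\ge n$, then $p(K)\ge2r+2$. If $\alpha>0$, then either $p(K)\le\bar p$ or $p(K)\ge2r+2$.
\end{prop}

\begin{proof}
We work inside the intervals of Lemma \ref{lem:mono}. Put $x=X^{(m)}$ and $\theta(t)=\tr S_t$. By \eqref{eq:graph}, applied to $U$, we have for $\tau<t$
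\begin{equation}\label{eq:FS}
F(t,\tau)=-\int_{(\tau,t]}x_t^*\,dS_u\,x_\tau=O\big(\theta(t)-\theta(\tau)\big).
\end{equation}
Lemma \ref{lem:cut}(2) gives $p(K)\ge2m+2$, which settles the case $\alpha=0$. Let $\alpha>0$. The same lemma gives $p(K)\ge2r+2$ whenever
\begin{equation}\label{eq:goal}
|F(t,\tau)|\le C|t-\tau|^{2\alpha}\big(\theta(t)-\theta(\tau)\big).
\end{equation}

The space $E_u$ lies in the graph of $S_u$. So if $r\ge n$, Proposition \ref{prop:double} applies on $[\tau,t]$ with the constant $\theta(t)-\theta(\tau)$, and it gives \eqref{eq:goal}. For the last claim we consider the nonnegative measure $d\Omega=x^*dS\,x$.

\step{Case 1: $d\Omega=0$ on all the intervals}
Then $dS\,x=0$. In \eqref{eq:FS} we may therefore replace $x_t$ and $x_\tau$ by $x_t-x_u$ and $x_\tau-x_u$. This proves \eqref{eq:goal}.

\step{Case 2: $d\Omega\ne0$ on one of them}
We assume that $\bar p<2r+2$ and show that $p(K)\le\bar p$. By \eqref{eq:FS} and \eqref{eq:flat},
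\[
\Omega_t-\Omega_\tau=-F(t,\tau)+O(|t-\tau|^\alpha)=O(|t-\tau|^\alpha).
\]
Choose a unit vector $e$ and a compact subinterval $I$ on which $y=e^*\Omega e$ is not constant. The function $y$ is nondecreasing and $\alpha$-H\"older. Lemma \ref{lem:test} gives an $N$-dimensional space of functions $\phi$, supported in $I$, on which
\begin{equation}\label{eq:mainterm}
\int\phi^2\,dy\ge cN^{-\bar p}\|v\|^2,\qquad v=\phi^{(m+1)}e.
\end{equation}
Put $\zeta_u=\int_0^u\phi'(\tau)x_\tau e\,d\tau$.

For large $N$, choose at most $N/(2(n+m+1))$ points of $I$, including its ends, so that the open intervals between them have length and $d\theta$-measure at most $C/N$. Require that $\zeta,\phi,\dots,\phi^{(m)}$ vanish at these points. This leaves a space of dimension at least $N/2$. On it, by \eqref{eq:flat} and by \eqref{eq:string} applied to $U$,
\[
\langle v,Kv\rangle=\langle\phi'e,K_F\,\phi'e\rangle=\|\zeta\|_S^2,\qquad\text{where }\|\zeta\|_S^2=\int_I\langle\zeta,dS\,\zeta\rangle.
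\]
On one of the small intervals $I'$, with left end $t_0$,
\[
|\zeta_u-\phi(u)x_ue|=\Big|\int_{t_0}^u\phi'(\tau)(x_\tau-x_u)e\,d\tau\Big|\le C|I'|^{r+1/2}\|v\|_{L^2(I')}.
\]
The left hand side vanishes at the chosen points. Summing over $I'$, we get $\|\zeta-\phi xe\|_S^2\le CN^{-2r-2}\|v\|^2$.

On the other hand, $\|\phi xe\|_S^2$ is the left hand side of \eqref{eq:mainterm}. Since $\bar p<2r+2$, the triangle inequality gives $\langle v,Kv\rangle\ge\frac c4N^{-\bar p}\|v\|^2$ for large $N$. Hence $s_{\lfloor N/2\rfloor}(K)\ge\frac c4N^{-\bar p}$.
\end{proof}

The following two families fill the interval and the half-line.

\begin{exmpl}\label{ex:band}
Let $k=1$, $n=m+1$, and let $y$ be $\beta$-H\"older with $0<\beta<1$. Consider the vectors
\[
X_t=\Big(\frac{t^a}{a!}\Big)_{a=0}^m,\qquad c_u=\Big(\frac{(-u)^{m-a}}{(m-a)!}\Big)_{a=0}^m,\qquad\text{so that }c_u^*X_t=\frac{(t-u)^m}{m!}.
\]
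Define
\[
S_t=\int_0^tc_uc_u^*\,dy(u),\qquad Y_t=S_tX_t=\int_0^tc_u\frac{(t-u)^m}{m!}\,dy(u).
\]
Then $Y^{(a)}=SX^{(a)}$ for $a\le m$, and $Y^{(m)}_t=\int_0^tc_u\,dy(u)$ is $\beta$-H\"older. So $Z\in C^{m+\beta}$ is flat. By \eqref{eq:graph}, $F(t,\tau)=y(\tau)-y(t)$, that is, $K=T_y$. If $y$ is nondecreasing, then $Q\ge0$ by \eqref{eq:string}. We make three choices of $y$.
\begin{itemize}
\item For $y(t)=t$, the matrix $Z$ is polynomial and $K=(-1)^{m+1}V^{2m+2}$. So $p(K)=2m+2$.

\item Let $y(t)=\sum_{l\ge0}2^{-l\beta}\operatorname{dist}(2^lt,\mathbb Z)$, the $\beta$-H\"older function of Takagi type. On a dyadic interval $[t',t'']$ of length $1/N=2^{-i}$ we have $2y(\frac{t'+t''}2)-y(t')-y(t'')=N^{-\beta}$. So Lemma \ref{lem:test} applies to one half of each such interval, with $\omega=N^{-\beta}/2$. Together with Lemma \ref{lem:cut}(1), this gives
\[
p(K)=2m+1+\beta.
\]

\item Let $y$ be the Cantor function of the symmetric Cantor set with ratio $2^{-1/\beta}$. It is nondecreasing and $\beta$-H\"older. At the $i$-th step of the construction there are $N=2^i$ intervals of length $N^{-1/\beta}$. The function $y$ increases by $1/N$ on each of them and is constant between them. So \eqref{eq:cut} gives $s_N(K)=O(N^{-1-(2m+1)/\beta})$. Together with Lemma \ref{lem:test}, this gives
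\[
p(K)=1+\frac{2m+1}\beta.
\]
\end{itemize}
\end{exmpl}

\begin{exmpl}\label{ex:ray}
Let $n=k=1$. We repeat infinitely often Peano's example of independent functions with zero Wronskian. The result is a canonical system of the type associated with Jacobi matrices, cf.\ \cite{Ro}.

Divide $[0,1)$ into consecutive intervals $I_i=[t_{i-1},t_i)$ of lengths $\ell_i=c/(i\log^2(i+1))$, $i\ge1$. Take $\chi\in C_c^\infty(0,1)$ with $\|\chi\|=1$, a positive nonincreasing sequence $a_i$ and a bounded sequence $S_i$. Put
\[
f_i(t)=a_i\chi\Big(\frac{t-t_{i-1}}{\ell_i}\Big),\qquad X=\sum_if_i,\qquad Y=\sum_iS_if_i.
\]
The functions $v_i=f_{2i-1}/\|f_{2i-1}\|^2-f_{2i}/\|f_{2i}\|^2$ are orthogonal and belong to $\cV$. By \eqref{eq:graph}, $\langle v_i,Kv_l\rangle=(S_{2i}-S_{2i-1})\delta_{il}$. Since $\|f_i\|^2=a_i^2\ell_i$, we obtain
\begin{equation}\label{eq:raylow}
s_N(Q)\ge\tfrac12\,a_{2N}^2\,\ell_{2N}\min_{i\le N}|S_{2i}-S_{2i-1}|.
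\end{equation}

Now let $\rho\ge r$ and $a_i=\ell_i^\rho/\log(i+1)$. The $C^r$ norms of the $f_i$ tend to $0$ and their supports are disjoint, so $Z\in C^r$. The kernel \eqref{eq:graph} vanishes when $t$ and $\tau$ lie in the same interval. Otherwise $|X_t|,|X_\tau|\le C|t-\tau|^\rho$, because $|\chi(u)|\le C\min\{u,1-u\}^\rho$. Lemma \ref{lem:cut} and \eqref{eq:raylow} now give:
\begin{itemize}
\item for $S_i=(-1)^i$, $p(Q)=2\rho+1$;
\item for $S_i=t_i$, $p(Q)=2\rho+2$, and $Q\ge0$ by \eqref{eq:string}.
\end{itemize}
\end{exmpl}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $Z$ is not flat, and let $A_j$ be the first matrix that is not identically zero. Theorem \ref{thm:weyl} gives $p(Q)=j\le2n$. If $j$ is odd, the skew-symmetric matrix $A_j$ has rank at least $2$ somewhere, so $k\ge2$ and $j\le n$. In this case the index is infinite, by \eqref{eq:weyl}. Thus $j\in\mathcal N$, and $j\in\mathcal N^+$ when the index is finite.

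If $Z$ is flat, Propositions \ref{prop:band} and \ref{prop:index} show that $p(Q)$ belongs to the stated sets.

Conversely, adding zero rows or columns to $X$ and $Y$ does not change the nonzero spectrum. So we may use examples with smaller $n$ and $k$.

The odd elements of $\mathcal N$ are given by Example \ref{ex:poly} with $\rank A=2$. An element $j$ of $\mathcal N^+$ is given by Example \ref{ex:band}, with $y(t)=t$ and $j/2-1$ in place of $m$.

Let $r<n$ and $\alpha>0$, so that $m+1\le n$. For $\alpha\le\beta<1$, the three choices in Example \ref{ex:band} give the point $2m+2$ and the intervals $[2m+1+\alpha,2m+2)$ and $(2m+2,\bar p]$. In the first and in the third choice $Q\ge0$.

Example \ref{ex:ray} gives the finite points of the two half-lines, and $Z=0$ gives $\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:infty}}\label{sec:infty}

\begin{proof}[Proof of Theorem \ref{thm:infty}]
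By \eqref{eq:rank} there is no first nonzero $A_j$ with $j>2n$, so all the $A_j$ vanish. By Lemma \ref{lem:parts}, all the derivatives of $\tau\mapsto Z_t^*JZ_\tau$ vanish at $\tau=t$. Lemma \ref{lem:cut}(1) gives $p(Q)=\infty$, and for analytic $Z$ the kernel is zero.

If $Z$ is Gevrey of order $\gamma$, Taylor's formula gives
\[
|Z_t^*JZ_\tau|\le\inf_aC^{a+1}(a!)^{\gamma-1}|t-\tau|^a\le C'\exp\big(-c|t-\tau|^{-1/(\gamma-1)}\big).
\]
The upper bound in (2) follows from \eqref{eq:cut} with equal intervals.

For the lower bounds we use Example \ref{ex:ray} with $S_i=t_i$. Then $Q\ge0$ and $s_N(Q)\ge\frac12a_{2N}^2\ell_{2N}^2$. If $a_i$ decays faster than any power, $Z$ is smooth. All the $A_j$ vanish, because on each $I_i$ the curve $Z$ stays in a line. For (3) it suffices to take $a_i=\sup_{2N\ge i}\sqrt{2\varepsilon_N}/\ell_{2N}$.

For (2), choose $g$ with $1/\kappa<g<\gamma-1$. Take $\chi$ Gevrey of order $\gamma-g>1$, and $a_i=\exp(-\ell_i^{-1/g})$. Then $\sup_ia_i\ell_i^{-b}\le C^b(b!)^g$ for all $b$, so $Z$ is Gevrey of order $\gamma$. Since $\ell_{2N}^{-1/g}=o(N^\kappa)$, we get $s_N(Q)\ge c\exp(-N^\kappa)$.
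\end{proof}

\begin{rmrk}
Let $Z$ be piecewise analytic, as in \cite{Ba}. Up to finite rank, $K$ is the direct sum of the operators of the pieces. Theorems \ref{thm:weyl} and \ref{thm:infty} then show that either $K$ has finite rank, or $s_N(Q)\ge cN^{-2n}$. So under that assumption $\infty$-capacity means finite spectrum.
\end{rmrk}

\section{The second variation of a control-affine problem}\label{sec:control}

The regularity of $Z$ depends on the extremal control as well as on the system. We now show that non-integer exponents occur even when the system is polynomial.

Consider a problem with fixed endpoints and controls in $\R^k$:
\[
\dot q=f_0(q)+\sum_{i=1}^ku_if_i(q),\qquad\int_0^1\Big(\varphi_0(q)+\sum_{i=1}^ku_i\varphi_i(q)\Big)dt\to\min.
\]
The $f_i$ and $\varphi_i$ are smooth. Let $\lambda_t$ be a strictly normal extremal with control $\tilde u\in L^\infty$; thus the differential of the endpoint map is onto. Put $h_i=\langle\lambda,f_i\rangle-\varphi_i$, and let $\tilde\Phi_t$ be the Hamiltonian flow of $h_0+\sum\tilde u_i(t)h_i$.

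The Hamiltonian is affine in $u$, so the extremal is totally singular. Its second variation is $-Q$, where the columns of $Z_t$ are
\[
(d_{\lambda_0}\tilde\Phi_t)^{-1}\vec h_i(\lambda_t),\qquad i=1,\dots,k.
\]
See \cite[Section 4]{Ba} or \cite[Chapter 20]{AS}. Changing $Y$ into $-Y$ removes the sign. Since $\tilde u$ is bounded, $Z$ is Lipschitz.

\begin{thm}\label{thm:control}
The decay exponents of the second variations of smooth control-affine problems, at strictly normal extremals with bounded measurable control, form the set $\{1,2\}\cup[3,\infty]$. Those at extremals of finite Morse index form the set $\{2\}\cup[4,\infty]$.

All these values occur for polynomial problems. The single problem
\begin{equation}\label{eq:problem}
\dot q_1=u_1,\quad\dot q_2=q_1,\quad\dot q_3=u_2,\qquad-\int_0^1u_2q_1q_2\,dt\to\min
\end{equation}
has extremals starting at the origin with every exponent in $(3,\infty]$. For exponents in $[4,\infty]$ they can be chosen with nonnegative second variation.
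\end{thm}

\begin{proof}
A Lipschitz matrix is of class $C^\alpha$ for every $\alpha<1$. Letting $\alpha\to1$ in Theorem \ref{thm:main} excludes all the values outside the two sets.

The endpoint map of \eqref{eq:problem} is linear and onto. For any continuous $y$, the differential of the cost vanishes at $\tilde u=(0,y)$. So this is a strictly normal extremal control. For a variation $v$ put $\phi=V^2v_1$. The second variation is
\[
-\int_0^1y\,(\phi^2)'\,dt,\qquad\text{on the space where }\ \phi(1)=\phi'(1)=\int_0^1v_2\,dt=0.
\]
By \eqref{eq:Ty} and density, it equals $\langle v_1,T_yv_1\rangle$ with $m=1$. For $0<\beta<1$, the three choices in Example \ref{ex:band} give the exponents $4$, $3+\beta$ and $1+3/\beta$. The choice $y=0$ gives $\infty$. The form is nonnegative when $y$ is nondecreasing.

Finally, take the system $\dot q=u$, $\dot w=q$, with $q,w\in\R^2$, at the zero trajectory. The Lagrangians $\det(u,q)$, $|q|^2$ and $\det(q,w)$ have second variations $\langle v,AV^jv\rangle$, with constant $A\ne0$ and $j=1,2,3$. Their exponents are $1$, $2$ and $3$, and the second form is nonnegative.
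\end{proof}

\begin{thebibliography}{99}
\bibitem{Ag} A. A. Agrachev, Spectrum of the second variation, \emph{Proc. Steklov Inst. Math.} 304 (2019); arXiv:1807.10527.
\bibitem{AB1} A. Agrachev, I. Beschastnyi, Jacobi fields in optimal control: one-dimensional variations, \emph{J. Dyn. Control Syst.} 26 (2020).
\bibitem{AB2} A. Agrachev, I. Beschastnyi, Jacobi fields in optimal control: Morse and Maslov indices, \emph{Nonlinear Anal.} 214 (2022).
\bibitem{AS} A. A. Agrachev, Yu. L. Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{Ba} S. Baranzini, Operators arising as Second Variation of optimal control problems and their spectral asymptotics, arXiv:2107.12290.
\bibitem{BS} M. Sh. Birman, M. Z. Solomyak, \emph{Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory}, Amer. Math. Soc., 1980.
\bibitem{GK} I. C. Gohberg, M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, Amer. Math. Soc., 1970.
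\bibitem{JS} D. H. Jacobson, J. L. Speyer, Necessary and sufficient conditions for optimality for singular control problems: a limit approach, \emph{J. Math. Anal. Appl.} 34 (1971).
\bibitem{KN} M. Kesseb\"ohmer, A. Niemann, Spectral dimensions of Krein--Feller operators and $L^q$-spectra, arXiv:2106.08862.
\bibitem{MR} H. P. McKean, D. B. Ray, Spectral distribution of a differential operator, \emph{Duke Math. J.} 29 (1962).
\bibitem{Na} A. I. Nazarov, Logarithmic $L_2$-small ball asymptotics with respect to a self-similar measure for some Gaussian processes, \emph{J. Math. Sci.} 133 (2006).
\bibitem{PW} R. Pruckner, H. Woracek, A growth estimate for the monodromy matrix of a canonical system, \emph{J. Spectr. Theory} 12 (2022).
\bibitem{Ro} R. Romanov, Order problem for canonical systems and a conjecture of Valent, \emph{Trans. Amer. Math. Soc.} 369 (2017); arXiv:1502.04402.
\bibitem{SV} M. Solomyak, E. Verbitsky, On a spectral problem related to self-similar measures, \emph{Bull. London Math. Soc.} 27 (1995).
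\bibitem{VS} A. A. Vladimirov, I. A. Sheipak, Self-similar functions in $L_2[0,1]$ and the Sturm--Liouville problem with singular indefinite weight, \emph{Sb. Math.} 197 (2006).
\bibitem{Yo} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936).
\end{thebibliography}

\end{document}
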